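# The Complexity of Selecting a Lattice Conditional Independence Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lattice conditional independence (LCI) models are the Markov models determined by *transitive* acyclic digraphs (ADGs). The ADG model on $n$ variables with the best AIC or BIC score can be found by dynamic programming in about $2^n$ steps. We show that no comparable shortcut exists for the smaller class of LCI models. Under the Exponential Time Hypothesis, selecting the best LCI model takes time $2^{\Theta(n^2)}$, both for multivariate normal and for binary data. Exhaustive enumeration is therefore optimal up to the constant in the exponent. A lower bound of $2^{\Omega(n^2/\log n)}$ persists for normal samples of polynomial size. Without any unproved hypothesis, we show that the smallest linear programming description of the LCI models has $2^{\Theta(n^2)}$ inequalities, whereas $2^{O(n)}$ suffice for ADG models.

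## 1. Introduction: Selecting a Markov Model.

Lattice conditional independence (LCI) models were developed by Andersson and Perlman (1991, 1993) to permit explicit likelihood inference, notably for non-monotone missing data. Andersson, Madigan, Perlman, and Triggs [AMPT] (1997, Theorem 4.1 and §7) identified them with the Markov models of transitive acyclic digraphs (TADGs), that is, of partial orders on the variables. They also gave a polynomial-time test of whether a given acyclic digraph (ADG) determines an LCI model, thus avoiding a superexponential search of its Markov-equivalence class.

That test starts from a graph. Suppose instead that we start from data on $n$ variables and want the model with the best penalized likelihood. There are $2^{\Theta(n^2)}$ ADGs, yet dynamic programming over subsets finds the best one in $2^n n^{O(1)}$ steps (Ott *et al* (2004), Koivisto and Sood (2004), Silander and Myllymäki (2006)). For the subclass of decomposable models, $4^n n^{O(1)}$ steps suffice (Kangas *et al* (2014)). LCI models form another subclass with the same factorization of the likelihood, which raises the following question: *can a superexponential search be avoided when an LCI model is selected from data?*

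Our first result is that it cannot. There are $2^{n^2/4+O(n)}$ TADGs (Kleitman and Rothschild (1975)). Under the Exponential Time Hypothesis (ETH), every selection algorithm needs time $2^{\Omega(n^2)}$, for normal as well as binary data (Theorem 4.1). In particular, for a fully listed binary contingency table of input length $L$, the best ADG model can be found in time polynomial in $L$, while the best LCI model takes time $L^{\Theta(\log L)}$. These instances have sample size $2^{O(n)}$. For normal data, polynomial sample size costs only a factor $\log n$ in the exponent (Theorem 5.1).

Our second result does not depend on ETH. Selection amounts to linear optimization over a polytope, and we show that the extension complexity of this polytope is $2^{\Theta(n^2)}$ (Theorem 6.1). We also obtain a nearly maximal lower bound for the classical partial order polytope (Corollary 6.1).

One mechanism underlies these results. If the arrow $u\to w$ is absent from a TADG, then for *every* vertex $v$ the arrows $u\to v$ and $v\to w$ exclude each other. In this way $k$ absent arrows can transpose a $k\times k$ binary matrix: its rows are the parent sets of one layer of vertices, and its complemented columns are read from the parent sets of the next. A score that examines each parent set separately can then impose both row and column constraints on $k^2$ bits.

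The closest earlier results known to us establish NP-hardness or parameterized hardness. These concern ADG selection (Chickering (1996), Chickering *et al* (2004), Ordyniak and Szeider (2013)) and largest transitive or transitively orientable subgraphs (Yannakakis (1981)). We know of no earlier superexponential lower bound for LCI selection. Several techniques are borrowed from complexity theory and are credited where they are used. What is new is the encoding by TADGs and its realization by data.

Section 2 expands the scores near independence, Section 3 gives the basic construction, and Sections 4–6 prove the lower bounds. Three graph-theoretic tools are collected in the Appendix.

## 2. Scores and Characteristic Imsets.

Let $D$ be an ADG with vertex set $V$, $|V|=n$. It is *transitive* if $u\to v\to w$ implies $u\to w$. For a sample of size $N\ge 8$, its *score* is

$$S(D):=\hat\ell(D)-\kappa\dim(D),$$

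where $\hat\ell(D)$ is the maximized log likelihood and $\kappa=1$ (AIC) or $\kappa=\frac12\log N$ (BIC). Throughout, "const" denotes a quantity that does not depend on $D$.

*Normal data* consist of $N$ and a rational positive definite sample covariance matrix. If $s_v$ is the residual variance of $v$ given its parents $\mathrm{pa}(v)$, then

$$S(D)=\text{const}-\sum_v\left(\tfrac N2\log s_v+\kappa|\mathrm{pa}(v)|\right).$$

*Binary data* consist of $2^n$ cell counts with total $N$. If $\mathrm{Ent}(A)$ is the entropy of the empirical margin on $A$, then

$$S(D)=-\sum_v\left(N\left[\mathrm{Ent}(\mathrm{pa}(v)\cup\{v\})-\mathrm{Ent}(\mathrm{pa}(v))\right]+\kappa 2^{|\mathrm{pa}(v)|}\right).$$

Numbers are written in binary, and $L$ denotes the length of the input.

**Definition 2.1.** The *LCI selection problem* is to find a TADG whose score is within $1/N$ of the largest score of any TADG on $V$.

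The tolerance only avoids exact comparison of logarithms. Our lower bounds apply *a fortiori* to exact maximization.

**Definition 2.2** (Studený *et al* (2010)). The *characteristic imset* $c_D$ is defined on nonempty sets $T\subseteq V$. Its value is $c_D(T)=1$ if some $v\in T$ satisfies $T\setminus\{v\}\subseteq\mathrm{pa}(v)$, and $c_D(T)=0$ otherwise.

By acyclicity there is at most one such $v$. For a symmetric matrix $R$ with zero diagonal, define

$$g_R(D):=\sum_{\{u,v\}}(R_{uv}^2-1)\,c_D(\{u,v\}),\qquad Q_R(D):=2\sum_{\{u,v,w\}}R_{uv}R_{uw}R_{vw}\,c_D(\{u,v,w\}).$$

Call $R_{uv}^2-1$ the *gain* of the pair $\{u,v\}$. Thus $g_R(D)$ is the total gain of the adjacent pairs. Finally, put $\varepsilon_N:=(2\kappa/N)^{1/2}$.

**Lemma 2.1.** Suppose that all $|R_{uv}|\le\rho$ and that $\varepsilon:=\varepsilon_N\le 1/(2n\rho)$. For normal data with sample covariance matrix $I+\varepsilon R$, uniformly in $D$,

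$$S(D)/\kappa=\text{const}+g_R(D)-\varepsilon Q_R(D)+O(\varepsilon^2n^5\rho^4).$$

**Proof.** For $A=\mathrm{pa}(v)$ we have $s_v=1-\varepsilon^2R_{vA}(I+\varepsilon R_{AA})^{-1}R_{Av}$. Since $\|\varepsilon R\|\le\varepsilon n\rho\le\frac12$,

$$-\log s_v=\varepsilon^2R_{vA}R_{Av}-\varepsilon^3R_{vA}R_{AA}R_{Av}+O((\varepsilon n\rho)^4).$$

Multiply by $N/(2\kappa)=\varepsilon^{-2}$, subtract $|A|$, and sum over $v$. ∎

**Lemma 2.2.** Let $n\ge2$ and $\varepsilon_N\le 8^{-n}$, and let $-1\le\omega_T\le2^n$ for every nonempty $T\subseteq V$. In time polynomial in $2^n$ and $\log N$, one can compute from $\omega$ a binary table with total $N$ such that, for every $D$,

$$\Big|S(D)/\kappa-\text{const}-\sum_T\omega_Tc_D(T)\Big|\le2^{O(n)}\varepsilon_N.$$

**Proof.** Write $\varepsilon=\varepsilon_N$, $\theta_T=(1+\omega_T)^{1/2}$, and $\chi_T(y)=\prod_{v\in T}y_v$ for $y\in\{\pm1\}^V$. Choose integer counts with total $N$, each within 2 of

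$$N2^{-n}\Big(1+\varepsilon\sum_T\theta_T\chi_T(y)\Big).$$

These counts are positive. The empirical mean of $\chi_T$ is $\varepsilon\theta'_T$, where $|\theta'_T-\theta_T|\le2^{n+1}/(N\varepsilon)\le2^n\varepsilon$.

The margin on $A$ is $2^{-|A|}(1+h_A)$, where $h_A=\varepsilon\sum_{\emptyset\ne T\subseteq A}\theta'_T\chi_T$ and $|h_A|\le\frac12$. Since $(1+h)\log(1+h)=h+h^2/2+O(|h|^3)$, orthonormality of the $\chi_T$ gives

$$\mathrm{Ent}(A)=|A|\log2-\frac{\varepsilon^2}{2}\sum_{\emptyset\ne T\subseteq A}\theta_T^2$$

up to an error of $2^{O(n)}\varepsilon^3$. Substitute this into the score and use $\sum_v2^{|\mathrm{pa}(v)|}=\sum_Tc_D(T)$. ∎

## 3. Frames of Transitive Acyclic Digraphs.

Let $\Pi$ be a finite poset with at least three elements, including a least element $\hat0$ and a greatest element $\hat1$. Write $p\lessdot q$ if $q$ covers $p$.

**Definition 3.1.** A *frame* over $\Pi$ consists of:

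(i) disjoint sets $V_p=B_p\cup\{z_p\}$, $p\in\Pi$, with $B_p\ne\emptyset$ and $z_p\notin B_p$, whose union is $V$;

(ii) a set $O$ of *optional* pairs, each lying in some $B_p\times B_q$ with $p\lessdot q$;

(iii) a set $\Gamma$ of *blocked* pairs, each lying in some $B_p\times B_r$ such that $p<r$ and exactly one element of $\Pi$ lies strictly between $p$ and $r$.

A pair $(u,w)\in V_p\times V_r$ with $p<r$ is *compulsory* if $u=z_p$, or if $r$ does not cover $p$ and $(u,w)\notin\Gamma$. Two vertices that form neither an optional nor a compulsory pair form a *forbidden* pair.

The *conflict graph* $H$ has vertex set $O$. Its edges join $(u,v)$ to $(v,w)$ whenever $(u,w)\in\Gamma$. For $X\subseteq O$, let $D_X$ be the ADG whose arrows are the compulsory pairs and the members of $X$. We call $X$ *stable* if no two of its members are adjacent in $H$.

**Proposition 3.1.** (i) $D_X$ is transitive if and only if $X$ is stable.

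(ii) Let $D$ be a TADG in which every compulsory pair and no forbidden pair is adjacent. Then $D$ or its reverse equals $D_X$ for some stable $X$.

(iii) Suppose that compulsory pairs have gain at least $\frac34$, forbidden pairs have gain at most $-\frac34$, and optional pairs have nonnegative gains with total at most $\frac14$. Then every TADG $D$ not of the form in (ii) satisfies $g_R(D)\le g_R(D_\emptyset)-\frac12$.

**Proof.** (i) Let $u\to v\to w$ in $D_X$, with $u\in V_p$, $v\in V_q$, $w\in V_r$. Since $p<q<r$, the pair $(u,w)$ is either compulsory or blocked. If it is blocked, then $p\lessdot q\lessdot r$ and $u\in B_p$. Hence $(u,v)\in X$, so $v\in B_q$, and so $(v,w)\in X$. The violations of transitivity are therefore exactly the edges of $H$ within $X$.

(ii) We use the forcing rule of Gallai (1967). If two nonadjacent vertices of a TADG are both adjacent to $v$, then their edges both point toward $v$ or both point away from $v$.

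Let $p<q$. No two vertices of $V_q$ are adjacent, and $z_p$ is adjacent to all of them, so these edges have a common direction $d(p,q)\in\{\text{up},\text{down}\}$. Any edge between $u\in B_p$ and $v\in V_q$ has the same direction as the edge between $z_p$ and $v$, namely $d(p,q)$.

Now let $p\lessdot q$ and $u\in B_p$, so that $u$ and $z_q$ are nonadjacent. For $r>q$ both are adjacent to $z_r$, whence $d(p,r)=d(q,r)$. For $o<p$ both are adjacent to $z_o$, whence $d(o,p)=d(o,q)$. Following chains of covers gives $d(p,q)=d(\hat0,q)=d(\hat0,\hat1)$ for all $p<q$. Now apply (i).

(iii) Such a $D$ omits a compulsory pair or contains a forbidden pair. This loses at least $\frac34$, and optional pairs recover at most $\frac14$. ∎

**Remark 3.1.** Fix $u\in B_{\hat0}$ and put $T_0:=\{u,z_{\hat0},z_{\hat1}\}$. The vertices $u$ and $z_{\hat0}$ are nonadjacent parents of $z_{\hat1}$ in $D_X$. Hence $c_D(T_0)$ equals 1 for $D=D_X$ and 0 for its reverse.

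## 4. The Complexity of LCI Selection.

We use ETH in the following form: for some $c>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{cm})$. This is equivalent to the usual form by the sparsification lemma of Impagliazzo *et al* (2001).

**Theorem 4.1.** For normal or binary data, and for AIC or BIC, the LCI selection problem can be solved in time $2^{n^2/4+O(n)}L^{O(1)}$. Under ETH there exists $\delta>0$ such that it cannot be solved in time $2^{\delta n^2}L^{O(1)}$, even when $N=2^{O(n)}$.

We first pack a formula with $m$ clauses into a matrix of side $O(\sqrt m)$. Harmonious colorings have been used for such compression before, for example by Agrawal *et al* (2019).

**Lemma 4.1.** From a 3-CNF formula with $m$ clauses, one can compute in polynomial time an integer $k=O(\sqrt m)$ and rationals $a_{ij},b_{ij},\alpha_i,\beta_j$ $(1\le i,j\le k)$, with a common denominator $Z=2^{O(k)}$, having the following properties.

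(i) With $\gamma:=1/(100k^2)$, we have $a_{ij}\in[1+\gamma,1+2\gamma]$, $b_{ij}\in[1+3\gamma,1+4\gamma]$, and $\alpha_i,\beta_j\in[0,k]$.

(ii) The formula is satisfiable if and only if $P(x)=0$ for some $x\in\{0,1\}^{k\times k}$, where

$$P(x):=\sum_i\Big(\sum_ja_{ij}x_{ij}-\alpha_i\Big)^2+\sum_j\Big(\sum_ib_{ij}(1-x_{ij})-\beta_j\Big)^2.$$

**Proof.** We begin with a standard reduction to exact satisfiability. A clause $l_1\vee l_2\vee l_3$ holds if and only if

$$\bar l_1+p+q=1,\qquad q+l_2+r=1,\qquad r+s+\bar l_3=1$$

can be solved in new 0-1 unknowns $p,q,r,s$. Represent each original variable by a chain $y_1+y_2=1,\ y_2+y_3=1,\dots$, so that every occurrence of a literal has its own copy. We obtain $O(m)$ equations whose incidence graph with the unknowns has maximum degree 3.

Color this graph harmoniously with $k_0=O(\sqrt m)$ colors (Lemma A.1). Assign each incidence of an unknown $y$ and an equation $e$ to the cell (color of $y$, color of $e$) of a $k_0\times k_0$ matrix $x$. Distinct incidences receive distinct cells. Require that the cells of each unknown agree and that the cells of each equation sum to 1. These conditions can be met exactly when the formula is satisfiable.

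Each condition lies within one row or one column, and each row or column carries at most $k_0$ conditions. On 0-1 matrices their residuals are integers of absolute value at most 2. Adding the conditions with distinct powers of 3 as weights therefore gives a single equivalent equation for each row and each column, with integer coefficients of $O(k_0)$ bits.

Enlarge the matrix to side $k=2k_0$, using zero coefficients, and require also that every row and column sum to $k_0$. This preserves solvability, because a solution $x$ extends to

$$\begin{pmatrix}x&1-x\\1-x&x\end{pmatrix}.$$

Row $i$ now carries two equations, $\sum_ja'_{ij}x_{ij}=\alpha'_i$ and $\sum_jx_{ij}=k_0$. Choose $\eta=2^{-O(k)}$, a power of 2, with $\eta(\sum_j|a'_{ij}|+|\alpha'_i|)\le\gamma/2$ for all $i$, and set

$$a_{ij}=1+\tfrac32\gamma+\eta a'_{ij},\qquad\alpha_i=(1+\tfrac32\gamma)k_0+\eta\alpha'_i.$$

Then $\sum_ja_{ij}x_{ij}=\alpha_i$ holds if and only if both equations hold, since the terms involving $\eta$ cannot offset a wrong row sum. Treat the columns in the same way, using the unknowns $1-x_{ij}$ and $\frac72\gamma$ in place of $\frac32\gamma$. ∎

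**The Construction.** Take the frame over the chain $0<1<2<3$ in which $B_p=\{1_p,\dots,k_p\}$, so that $n=4k+4$. All pairs between consecutive sets $B_p$ are optional. The blocked pairs are $(j_0,j_2)$ and $(i_1,i_3)$ for all $i,j$. The conflict graph then consists of $k^2$ disjoint paths

$$(j_0,i_1)\ \text{—}\ (i_1,j_2)\ \text{—}\ (j_2,i_3).\tag{4.1}$$

Let $\rho=3n^3$, and define $R$ by the following table.

| Pair | Entry of $R$ |
|---|---|
| $(j_0,i_1)$ | $a_{ij}$ |
| $(i_1,j_2)$ | $b_{ij}$ |
| $(j_2,i_3)$ | $(1+b_{ij}^2-a_{ij}^2)^{1/2}$ |
| $(1_0,z_3)$ and $(z_0,z_3)$ | $\rho$ |
| other compulsory pairs | $2$ |
| pairs within $B_0$ or within $B_1$ | $1/2$ |
| $\{1_0,z_0\}$ | $-1/2$ |
| all remaining pairs | $0$ |

For $x\in\{0,1\}^{k\times k}$, let $D(x):=D_X$, where $X$ contains both ends of (4.1) if $x_{ij}=1$ and its middle if $x_{ij}=0$.

**Fact 1.** The TADGs that maximize $g_R$ are the $D(x)$ and their reverses. Every other TADG falls short by at least $2\gamma$.

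**Proof.** The gains along (4.1) are $a_{ij}^2-1$, $b_{ij}^2-1$, and $b_{ij}^2-a_{ij}^2$. The two outer gains are at least $2\gamma$. Their sum equals the middle gain, which is at most $9\gamma$. The optional gains thus total at most $18\gamma k^2<\frac14$, and Proposition 3.1 applies. ∎

**Fact 2.** There are numbers $\lambda_{ij}$ with $|\lambda_{ij}|\le n^{O(1)}$, computable to any given number of digits in polynomial time, such that

$$Q_R(D(x))=\text{const}+\tfrac12P(x)+\sum_{i,j}\lambda_{ij}x_{ij}.$$

**Proof.** The quantity $Q_R(D)$ is the sum of $R_{vu}R_{uu'}R_{u'v}$ over vertices $v$ and ordered pairs of distinct parents $u,u'$ of $v$. If at most one of $(u,v)$ and $(u',v)$ is optional, the corresponding contribution is affine in $x$.

If both are optional, then $u$ and $u'$ lie in the same $B_p$. For $p=2$ the contribution vanishes. For $p=0$ and $v=i_1$, these contributions sum to

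$$\tfrac12\sum_{j\ne j'}a_{ij}a_{ij'}x_{ij}x_{ij'}.$$

Since $x_{ij}^2=x_{ij}$, this differs from $\frac12(\sum_ja_{ij}x_{ij}-\alpha_i)^2$ by an affine function. The case $p=1$ gives the column terms of $P$ in the same way. ∎

**Fact 3.** Reversing $D(x)$ increases $Q_R$ by at least 1.

**Proof.** By Remark 3.1, the triple $\{1_0,z_0,z_3\}$ contributes $-\rho^2$ before reversal and 0 afterward. Every other triple has a coefficient of absolute value at most $8\rho$. The increase is therefore at least $\rho^2-8\rho\binom n3\ge1$. ∎

Now define

$$\Phi_\varepsilon(D):=g_R(D)+\varepsilon\Big(\sum_{i,j}\lambda_{ij}\,c_D(\{j_2,i_3\})-Q_R(D)\Big).$$

**Proposition 4.1.** There is a constant $C$ with the following property. If $0<\varepsilon\le2^{-Cn}$, then every TADG that maximizes $\Phi_\varepsilon$ to within $\varepsilon^{3/2}$ equals $D(x)$ for some minimizer $x$ of $P$.

**Proof.** The coefficient of $\varepsilon$ is bounded by $n^{O(1)}$. By Fact 1, such a TADG is therefore some $D(x)$ or its reverse. Reversal preserves adjacencies, so by Fact 3 it loses at least $\varepsilon$.

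By Fact 2, $\Phi_\varepsilon(D(x))=\text{const}-\frac\varepsilon2P(x)$. Distinct values of $P$ differ by at least $Z^{-2}$, which exceeds $2\varepsilon^{1/2}$ when $C$ is large. ∎

**Proof of Theorem 4.1.** A partial order has at most $3^n$ extensions by one new element. All TADGs can therefore be listed and scored within the stated time, by the count of Kleitman and Rothschild (1975).

For the lower bound, apply the Construction to a formula with $m$ clauses. We may assume that $n$ is large. In each case we produce data satisfying

$$S(D)/\kappa=\text{const}+\Phi_\varepsilon(D)+O(\varepsilon^2n^{O(1)}),\tag{4.2}$$

with $\varepsilon\le2^{-Cn}$ and $1/N\le\varepsilon^2$.

*Normal data.* Choose $N=2^{O(n)}$ so that $\varepsilon:=\varepsilon_N\le2^{-Cn}$. Obtain $R'$ from $R$ by replacing the entry $r$ at $(j_2,i_3)$ with $(r^2+\varepsilon\lambda_{ij})^{1/2}$. Then

$$g_{R'}(D)=g_R(D)+\varepsilon\sum_{i,j}\lambda_{ij}c_D(\{j_2,i_3\}),\qquad Q_{R'}(D)=Q_R(D)+O(\varepsilon n^{O(1)}).$$

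Round the off-diagonal entries of $I+\varepsilon R'$ to rationals, with error at most $\varepsilon^3$. This changes the entries of $R'$ by at most $\varepsilon^2$, so Lemma 2.1 gives (4.2).

*Binary data.* Put $\varepsilon=2^{-Cn}$. The function $\Phi_\varepsilon$ has the form $\sum_T\omega_Tc_D(T)$ with $-1\le\omega_T\le n^{O(1)}$. Lemma 2.2, with a sufficiently large $N=2^{O(n)}$, gives (4.2).

By Proposition 4.1, a solution of the selection problem reveals a minimizer of $P$, and hence decides satisfiability. The data are computed in time $2^{O(n)}$, and $n=O(\sqrt m)$. An algorithm running in time $2^{\delta n^2}L^{O(1)}$ would thus decide satisfiability in time $2^{O(\delta m)+O(\sqrt m)}$. For small $\delta$ this contradicts ETH. ∎

**Remark 4.1.** The exponent $n^2$ arises from trading fit against parsimony. Suppose that one asks instead for the LCI model of least dimension that contains a given nonsingular normal distribution *exactly*. For each ordering of $V$, regress each variable on its predecessors, draw an arrow for each nonzero coefficient, and take the transitive closure. Every TADG whose model contains the distribution contains one of these graphs, so $n!$ candidates suffice.

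## 5. Normal Samples of Polynomial Size.

The instances of Section 4 have very large samples and very small differences between scores. Nearly the same bound holds without these features.

**Theorem 5.1.** Under ETH there exists $\delta>0$ such that LCI selection for normal data cannot be solved in time $2^{\delta n^2/\log n}L^{O(1)}$. This holds for AIC and BIC, even if $N=n^{11}$ and the tolerance is relaxed to $n^{-3}$.

The proof uses only the pairwise term $g_R$. An *odd subdivision* of a graph is obtained by replacing each edge with a path of odd length. The routing step below follows a familiar use of Beneš networks in lower bounds; see, for example, Curticapean *et al* (2025).

**Proposition 5.1.** Fix $\Delta$. Let $G$ be a graph with $m$ vertices, all of degree between 1 and $\Delta$. One can construct in polynomial time a frame with $O(\sqrt{m\log m})$ vertices whose conflict graph is an odd subdivision of $G$.

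**Proof.** *Step 1: two partitions.* Let $s=\lceil\sqrt{\log m}\,\rceil$. Take a harmonious coloring of $G$ with $O(\sqrt m)$ colors, and merge the colors in groups of at most $s$. Refine the resulting partition by a greedy coloring, with $\Delta^2+1$ colors, in which vertices at distance one or two differ. Call the parts *bundles*. There are $k=O(\sqrt m/s)$ bundles, and any two are joined by at most $s^2$ edges.

Say that two vertices in the same bundle *clash* if they have neighbors in a common bundle. Each vertex clashes with at most $\Delta s^2$ others, so each bundle splits greedily into at most $\Delta s^2+1$ clash-free *classes*. Number the classes $1,\dots,K$, where $K=O(s\sqrt m)$.

The edges leaving any one class end in distinct bundles. In particular, each class has at most $k$ vertices, and two classes are joined by at most one edge. No edge lies within a class.

*Step 2: a routing graph.* Take the network of Lemma A.2 with between $\Delta k$ and $2\Delta k$ inputs. Add $k$ *centers*, joined to disjoint sets of $\Delta$ inputs, and assign a different output to each bundle. The resulting graph $W$ has $O(k\log(2k))$ vertices and edges.

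For each class $i$, assign distinct centers to its members. Route paths from the center of each member to the outputs of its neighbors' bundles. These outputs are all distinct, so we obtain a subgraph $W_i$ consisting of disjoint subdivided stars, one for each member of the class.

*Step 3: the frame.* Let $\Pi$ be the poset whose maximal chains are

$$0<1<2<3<4<5<8<9\qquad\text{and}\qquad0<1<2<6<7<8<9.$$

Let $B_0$ be the vertex set of $W$. For $p\ne0$ let $B_p=\{1_p,\dots,K_p\}$, except that $B_2$ also contains the edges of $W$. The frame has $O(\sqrt{m\log m})$ vertices. Block the following pairs:

- $(u,e)\in B_0\times B_2$, whenever $u$ is an endpoint of the edge $e$;
- $(u,j_2)$, whenever $u$ is the output of the bundle containing class $j$;
- $(i_p,i_r)$, whenever $0\ne p<r$ and exactly one element lies between $p$ and $r$.

For each class $i$, make $(u,i_1)$ optional for every vertex $u$ of $W_i$, and make $(i_1,e)$ optional for every edge $e$ of $W_i$. In the conflict graph these pairs form a copy of $W_i$ with each edge subdivided once. Every path from a center to a leaf thus has even length.

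Finally, orient each edge of $G$ arbitrarily. For an edge from class $i$ to class $j$, make optional all consecutive pairs in the two sequences

$$i_1,\ j_2,\ i_3,\ j_4,\ i_5,\ j_8,\ i_9\qquad\text{and}\qquad j_1,\ i_2,\ j_6,\ i_7,\ j_8,\ i_9.$$

The sequences share their last pair. Their pairs form an induced path of length 9 in the conflict graph, from $(i_1,j_2)$ to $(j_1,i_2)$. Two pairs of this kind can conflict only if they involve the same two classes, so paths belonging to different edges of $G$ are disjoint and nonadjacent.

The only remaining conflicts join $(i_1,j_2)$ to the appropriate leaf in the copy of $W_i$, and $(j_1,i_2)$ to the appropriate leaf in the copy of $W_j$. Each edge of $G$ has therefore become a path between two centers, of length $\text{even}+1+9+1+\text{even}$. ∎

**Proof of Theorem 5.1.** Under ETH there are constants $\Delta$ and $c>0$ such that the largest size $\alpha(G)$ of a stable set cannot be computed in time $O(2^{cm})$ for $m$-vertex graphs of maximum degree $\Delta$ (Johnson and Szegedy (1999)). Isolated vertices may be removed. Apply Proposition 5.1, obtaining a frame on $n$ vertices with conflict graph $H$. Subdividing an edge twice increases $\alpha$ by one (Poljak (1974)), so $\alpha(H)$ determines $\alpha(G)$.

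Let $R$ equal 2 on compulsory pairs, $1+1/(10n^2)$ on optional pairs, and 0 on forbidden pairs. By Proposition 3.1, the TADGs maximizing $g_R$ are the $D_X$ with $X$ a largest stable set, and their reverses. All others fall short by at least $1/(5n^2)$.

Take $N=n^{11}$ and the sample covariance matrix $I+\varepsilon_NR$, rounded as before. Since $|Q_R|=O(n^3)$, Lemma 2.1 gives

$$S(D)/\kappa=\text{const}+g_R(D)+o(n^{-2}).$$

For large $n$, selection to within $n^{-3}$ therefore determines $\alpha(H)$. The theorem follows because $n^2/\log n=O(m)$. ∎

## 6. The LCI Polytope.

Let $\mathcal P_n^{\mathrm{ADG}}$ and $\mathcal P_n^{\mathrm{LCI}}$ be the convex hulls of the vectors $c_D$, over all ADGs and over all TADGs on $n$ vertices respectively. AIC and BIC are affine functions of $c_D$ (Studený *et al* (2010)), so selection is linear optimization over these polytopes.

The *extension complexity* $\mathrm{xc}(\mathcal P)$ is the least number of inequalities in a linear system whose solution set projects onto $\mathcal P$. Any number of auxiliary variables and equations is allowed. This quantity does not increase on passing to a face or an affine image.

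**Theorem 6.1.** $\mathrm{xc}(\mathcal P_n^{\mathrm{LCI}})=2^{\Theta(n^2)}$, whereas $\mathrm{xc}(\mathcal P_n^{\mathrm{ADG}})\le n3^{n-1}$.

The second assertion is the usual dynamic program in polyhedral form. For the first, we construct a suitable face and apply the lifting method of Chan *et al* (2016), Göös *et al* (2016), and Kothari *et al* (2017). The weight function comes from Grigoriev's (2001) treatment of parity constraints, and the partition in Fact 7 is that of Göös *et al* (2017). Our parameters allow a short version of the argument, which we give in full.

Let $G$ be the expander of Lemma A.3 on $\{1,\dots,k\}$, with $k$ large, edge set $E$, degree bound $\Delta$, and expansion constant $h$. Put

$$b=4(|E|+3k),\qquad q=2^b,\qquad\Omega=\{0,1\}^b,\qquad d=\lfloor hk/5\rfloor.$$

For $\zeta\in\{\pm1\}^E$, let $\sigma_i(\zeta)=\prod_{e\ni i}\zeta_e$ for $i\ne1$, and let $\sigma_1(\zeta)=-\prod_{e\ni1}\zeta_e$. Since $\prod_i\sigma_i=-1$, the function

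$$f(\zeta):=\#\{i:\sigma_i(\zeta)=-1\}-1$$

takes values in $[0,k]$. For $\xi\in\Omega^E$ and a family $y=(y_e)_{e\in E}$ of functions $\Omega\to\{\pm1\}$, put $\zeta(\xi,y):=(y_e(\xi_e))_{e\in E}$.

**Fact 4.** For some $n=O(k)$, a face of $\mathcal P_n^{\mathrm{LCI}}$ has its vertices indexed by the 0-1 matrices $x$ of size $k\times2\Delta b$. On these vertices, every function of a single row or a single column of $x$ is affine in $c_D$.

**Proof.** Take the frame over $0<1<2$ in which $B_1$ indexes the rows, while $B_0$ and $B_2$ index the columns. Make all pairs between consecutive sets $B_p$ optional, and block the pairs $(j_0,j_2)$.

Set $c_D=1$ on compulsory pairs and on $T_0$, and set $c_D=0$ on forbidden pairs. By Proposition 3.1 and Remark 3.1, this defines a face whose vertices are the $c_{D_X}$ with $X$ stable. On this face the inequalities

$$c_D(\{j_0,i_1\})+c_D(\{i_1,j_2\})\le1$$

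are valid. Impose equality in all of them, and put $x_{ij}=c_D(\{j_0,i_1\})$. Then

$$c_D(\{i_1\}\cup\{j_0:j\in A\})=\prod_{j\in A}x_{ij},\qquad c_D(\{j_2\}\cup\{i_1:i\in A\})=\prod_{i\in A}(1-x_{ij}).$$

As $A$ varies, these products span all functions of row $i$ and of column $j$, respectively. ∎

**Fact 5.** For this $n$, the matrix with entries $f(\zeta(\xi,y))$ is a sum of at most $\mathrm{xc}(\mathcal P_n^{\mathrm{LCI}})+1$ nonnegative matrices of rank one.

**Proof.** Color the edges of $G$ properly with at most $2\Delta$ colors, and allot $b$ columns to each color. For each edge $e=\{i,i'\}$, require that rows $i$ and $i'$ agree in the columns of its color. Each disagreement indicator is a nonnegative function of one column, so these requirements define a smaller face.

Let $\xi_e\in\Omega$ be the string on which the two rows agree. Every $\xi\in\Omega^E$ arises from some vertex of the face. For fixed $y$, the sign $\sigma_i(\zeta(\xi,y))$ depends only on row $i$. Hence $f(\zeta(\xi,y))$ is the value at that vertex of an affine function that is nonnegative on the face.

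By the factorization theorem of Yannakakis (1991), any matrix of values of nonnegative affine functions at points of a polytope $\mathcal P$ has nonnegative rank at most $\mathrm{xc}(\mathcal P)+1$. ∎

From now on $\xi$ and $y$ are independent and uniform, so that $\zeta=\zeta(\xi,y)$ is uniform. Write $\sigma_U=\prod_{i\in U}\sigma_i$, and define

$$\psi:=\frac1k+\sum_{|U|<k/2}\sigma_U,$$

where the sum is over vertex sets of $G$. Note that $|\psi|\le2^k$.

**Fact 6.** $\mathbb E[\psi f]\le-\frac12$. Moreover, $\mathbb E[\psi\mid\zeta_J]\ge1/k$ whenever $J\subseteq E$ and $|J|\le d$.

**Proof.** Up to sign, $\sigma_U$ is the product of the $\zeta_e$ over the set $\partial U$ of edges leaving $U$. Since $G$ is connected, $\sigma_U$ has mean zero unless $U$ is empty or contains every vertex. Thus $\psi_0:=\psi-1/k$ satisfies $\mathbb E\psi_0=\mathbb E[\psi_0\sigma_i]=1$, which gives $\mathbb E[\psi_0f]=-1$. Also $\mathbb Ef=k/2-1$, and the first assertion follows.

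Next, $\mathbb E[\psi_0\mid\zeta_J]$ is the sum of the $\sigma_U$ with $|U|<k/2$ and $\partial U\subseteq J$. By expansion, these sets have size at most $k/5$, so they form a group under symmetric difference. The map $U\mapsto\sigma_U$ is a character of this group, and its sum is therefore nonnegative. ∎

**Fact 7.** For every set $\mathcal X$ of values of $\xi$ and every set $\mathcal Y$ of values of $y$,

$$\mathbb E\left[\psi\,1_{\mathcal X\times\mathcal Y}\right]\ge-2^k\left(q^{-d/2}+2^{d-k^2}\right).$$

**Proof.** Remove pieces from $\mathcal X$ for as long as the remainder $\mathcal X'$ has probability greater than $q^{-d/2}$. At each step choose a maximal set $J\subseteq E$, possibly empty, for which some value $a$ satisfies

$$\Pr(\xi_J=a\mid\mathcal X')\ge q^{-|J|/2},$$

and remove $\mathcal X_0:=\mathcal X'\cap\{\xi_J=a\}$. Since $\Pr(\mathcal X_0)\le q^{-|J|}$, we have $|J|\le d$. By maximality, for every nonempty $A\subseteq E\setminus J$, each value of $\xi_A$ has probability at most $q^{-|A|/2}$ given $\mathcal X_0$.

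For each piece $\mathcal X_0$, split $\mathcal Y$ into at most $2^d$ parts according to $(y_e(a_e))_{e\in J}$. Discard the parts of probability less than $2^{-k^2}$, and discard the final remainder of $\mathcal X$. The discarded portion of $\mathcal X\times\mathcal Y$ has probability at most $q^{-d/2}+2^{d-k^2}$. It therefore suffices to show that $\psi$ has nonnegative mean on each retained rectangle $\mathcal X_0\times\mathcal Y_0$.

On this rectangle $\zeta_J$ is constant. For nonempty $A\subseteq E\setminus J$, put

$$p(y):=\mathbb E_\xi\Big[\prod_{e\in A}y_e(\xi_e)\Bigm|\mathcal X_0\Big].$$

This is a multilinear polynomial of degree $|A|$ in the independent signs $y_e(\cdot)$. Its coefficients are the conditional probabilities of the values of $\xi_A$, so $\|p\|_2^2\le q^{-|A|/2}$.

The inequality of Bonami (1970) states that $\|p\|_t\le(t-1)^{\deg(p)/2}\|p\|_2$ for $t\ge2$. Taking $t=k^2$ and applying Hölder's inequality gives

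$$\mathbb E\big[\,|p|\bigm|\mathcal Y_0\big]\le\Pr(\mathcal Y_0)^{-1/k^2}\|p\|_{k^2}\le2(kq^{-1/4})^{|A|}\le2kq^{-1/4}.$$

Sum these bounds on the Fourier coefficients. On the rectangle, the density of $\zeta_{E\setminus J}$ relative to the uniform distribution is then everywhere within $2^{|E|+1}kq^{-1/4}=2k\,8^{-k}$ of 1. By Fact 6, the mean of $\psi$ there is at least $1/k-2k\,4^{-k}\ge0$. ∎

**Proof of Theorem 6.1.** By Fact 5, write $f(\zeta(\xi,y))=\sum_{l=1}^ru_l(\xi)v_l(y)$ with nonnegative factors and $r\le\mathrm{xc}(\mathcal P_n^{\mathrm{LCI}})+1$. Normalize so that $\max u_l=1$, which forces $v_l\le k$. Then

$$u_l(\xi)v_l(y)=\int_0^1\!\!\int_0^k1\{u_l(\xi)>s\}\,1\{v_l(y)>t\}\,dt\,ds.$$

Facts 6 and 7 give

$$\tfrac12\le rk2^k\left(q^{-d/2}+2^{d-k^2}\right).$$

Since $b$ and $d$ are both of order $k$, it follows that $r\ge2^{ck^2}$ for some constant $c>0$. Requiring additional vertices to be isolated defines a face, so the bound extends to all large $n$. The matching upper bound holds because extension complexity is at most the number of vertices.

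For ADGs, form a network on the subsets of $V$. It has an arc from $A$ to $A\cup\{v\}$ for each $v\notin A$ and each choice of $\mathrm{pa}(v)\subseteq A$, which makes $n3^{n-1}$ arcs. Its paths from $\emptyset$ to $V$ describe exactly the ADGs, and $c_D$ is additive along each path. Hence $\mathcal P_n^{\mathrm{ADG}}$ is a linear image of the unit flow polytope, which has one inequality per arc. ∎

The *partial order polytope* (Müller (1996)) is the convex hull in $\mathbb R^{n(n-1)}$ of the arrow-indicator vectors of TADGs.

**Corollary 6.1.** For some $c>0$ and infinitely many $n$, the partial order polytope has extension complexity at least $2^{cn^2/\log^2n}$.

**Proof.** Göös *et al* (2018) construct bounded-degree graphs $G$, with arbitrarily large numbers $m$ of vertices, whose stable set polytopes have extension complexity $2^{\Omega(m/\log m)}$. Remove isolated vertices and apply Proposition 5.1. By Proposition 3.1(i), fixing all non-optional coordinates gives a face isomorphic to the stable set polytope of $H$.

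Match the interior vertices of each subdividing path in consecutive pairs, and require exactly one vertex from each pair. This defines a further face. The requirement can be met precisely when the two ends of the path are not both chosen, so this face projects onto the stable set polytope of $G$. Finally, $n^2/\log^2n=O(m/\log m)$. ∎

## Appendix: Colorings, Networks, and Expanders.

A proper vertex coloring is *harmonious* if each pair of colors occurs on at most one edge. The following bound is essentially that of Lee and Mitchem (1987).

**Lemma A.1.** A graph with $m$ vertices and maximum degree $\Delta$ can be colored harmoniously, in polynomial time, with at most $(\Delta^2+1)(\lceil\sqrt m\,\rceil+1)$ colors.

**Proof.** Put $t=\lceil\sqrt m\,\rceil$ and color the vertices in turn. At the vertex $v$, avoid three kinds of colors:

- those already used $t$ times, of which there are at most $t$;
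- those within distance two of $v$, of which there are at most $\Delta^2$;
- those already joined by an edge to the color of a neighbor of $v$, of which there are at most $\Delta^2t$.

A color always remains. The new edges carry color pairs that are distinct and previously unused. ∎

**Lemma A.2** (Beneš (1964)). For every power of two $t\ge2$, there is a graph with $O(t\log t)$ vertices and edges, including $t$ inputs and $t$ outputs, in which every partial matching of inputs to outputs is realized by vertex-disjoint paths. The graph and the paths can be found in polynomial time.

**Lemma A.3** (see Hoory *et al* (2006)). There are constants $\Delta$ and $h>0$ such that, for every large $k$, some graph on $k$ vertices has maximum degree at most $\Delta$ and satisfies $|\partial U|\ge h|U|$ whenever $|U|\le k/2$.
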